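# Sublinear Time Low-Rank Approximation of Positive Semidefinite Matrices with Optimal Dependence on the Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries of an $n\times n$ positive semidefinite (PSD) matrix must be read to compute a $(1+\epsilon)$-optimal rank-$k$ approximation in the Frobenius norm with probability $1-\delta$. The best published bound is $\tilde O(nk/\epsilon)$, for constant $\delta$. We show that the cost of higher confidence is additive in the rank. With $K=\Theta(k+\log(1/\delta))$, our algorithm reads $O(nK/\epsilon)$ entries when $n\ge K/\epsilon^2$, and at most an $O(\log(2/\epsilon))$ factor more otherwise. Its expected running time is $\tilde O(nK^2/\epsilon^2)$. In particular, failure probability $e^{-k}$ costs asymptotically no more than failure probability $1/100$. We also prove a matching lower bound on the dependence on $\delta$.

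## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, the low-rank approximation problem asks for a matrix $B$ of rank at most $k$, in factored form, with

$$\|A-B\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{1}$$

Here $A_k$ is an optimal rank-$k$ approximation. Sketching solves this problem in $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\epsilon)$ time [CW13]. For general matrices the first term is unavoidable, because one unread entry may dominate all the others.

### 1.1 Known Bounds for PSD Matrices

Musco and Woodruff [MW17] showed that PSD inputs escape this barrier. They achieve (1) from $\tilde O(nk/\epsilon^{2.5})$ entries and prove that $\Omega(nk/\epsilon)$ entries are necessary. Bakshi, Chepurko and Woodruff [BCW20] improved the upper bound to $\tilde O(nk/\epsilon)$, even when $B$ must be PSD. Bhattacharjee, Epperly, Musco and Tian [BEMT26] recently gave a much simpler algorithm with an additive-error guarantee.

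Both relative-error theorems hold with probability $99/100$. Reaching probability $1-\delta$ by repetition costs $\tilde O(nk\log(1/\delta)/\epsilon)$ queries, even if the best run could be identified for free.

### 1.2 Our Results

We replace the product $k\log(1/\delta)$ by a sum. Let $K=k+\lceil\ln(4/\delta)\rceil$. Our main result (Theorem 13) is an algorithm that reads

$$O\!\left(\frac{nK}{\epsilon}\,\log\Big(2+\frac{K}{\epsilon^2n}\Big)\right)$$

entries and, with probability at least $1-\delta$, returns a PSD matrix $B$ of rank at most $k$ with

$$\|A-B\|_F\le\|A-A_k\|_F+\epsilon\,\|A-A_{\lceil K/\epsilon\rceil}\|_F. \tag{2}$$

The logarithm is a constant when $n\ge K/\epsilon^2$. It is $O(\log(2/\epsilon))$ whenever $K/\epsilon\le n$, which covers the whole sublinear regime. The guarantee (2) strengthens (1), since the excess error depends only on the eigenvalues beyond position $K/\epsilon$.

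We also show that $\Omega(n\log(1/\delta)/\epsilon)$ queries are necessary for all $\log(1/\delta)\le\sqrt{\epsilon nk}$ (Theorem 14). Together with the lower bound of [MW17], this gives query complexity $\Theta(n(k+\log(1/\delta))/\epsilon)$ under the conditions of Corollary 15.

| Source | Entries read | Time | Failure probability |
|---|---|---|---|
| [MW17] | $\tilde O(nk/\epsilon^{2.5})$ | $\tilde O(nk^2/\epsilon^4)$ | $1/100$ |
| [BCW20] | $\tilde O(nk/\epsilon)$ | $\tilde O(nk^2/\epsilon^2)$ | $1/100$ |
| Theorem 13 | $O(nk/\epsilon)$ | $\tilde O(nk^2/\epsilon^2)$ | $e^{-k}/100$ |
| Theorem 13 | $O(nK/\epsilon)$ | $\tilde O(nK^2/\epsilon^2)$ | $\delta$ |

*Table 1: Relative-error algorithms, for $n\ge K/\epsilon^2$. Earlier times are shown with matrix multiplication exponent $\omega=3$. With fast multiplication, [BCW20] runs in $\tilde O(n(k/\epsilon)^{\omega-1})$ time, which we do not match.*

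### 1.3 Algorithm Overview

Let $d=\Theta(K/\epsilon)$ and $\Delta=\|A-A_d\|_F$. The algorithm has four stages.

First, we subtract a Nyström approximation on $O(d)$ columns. This leaves a PSD residual $R$ of small trace and small spectral norm. Ridge leverage score sampling [MM17, CLV17] does this with logarithmic overhead and some chance of failure. We instead combine merge-and-reduce with linear-size sparsifiers, in the spirit of the deterministic sketches of [CEM+15], so this stage never fails.

Second, we approximate $R$ to error $O(\Delta)$ at rank $d$. We discard a quarter of the indices, recurse, extend the answer to all indices, and refine it. The discarded indices are chosen by a discrepancy walk on small diagonal blocks. The idea of a walk that preserves a Gaussian distribution is due to Liu, Sah and Sawhney [LSS22], and blockwise halving is used in kernel thinning [SDM22].

Third, we apply adaptive column sampling [DRVW06] to the remaining error, using the rejection sampler of [BEMT26]. We show that $d$ samples suffice except with probability $e^{-K}$. As in robust mean estimation [LM19], the rank enters through the trace of a covariance, while $\log(1/\delta)$ multiplies only its operator norm.

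Finally, we find a good rank-$k$ matrix of the form $QYQ^T$, where $Q$ spans the vectors collected so far. This form also appears in [CW17, BCW20]. We estimate $Q^TAQ$ from independent entries and clip the spectrum to limit the effect of rare events. We then drop the directions with small eigenvalues and estimate once more.

### 1.4 Some Intuition on the Failure Probability

Take the identity matrix and plant an all-ones block on $\Theta(\sqrt{\epsilon n})$ random indices. To achieve (1), an algorithm must find this block. The algorithms of [MW17, BCW20] are built around one random submatrix, whose side is about $\sqrt{nk/\epsilon}$ in the latter. That many uniform indices miss the block with probability $e^{-\Theta(\sqrt k)}$. The same budget, spent on $nk/\epsilon$ independent entries, misses it with probability $e^{-\Theta(k)}$. This is why we spread our queries over many independent pieces.

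### 1.5 Open Questions

We do not know whether the logarithmic factor is needed when $n\ll K/\epsilon^2$. We also leave open the exact complexity for $\log(1/\delta)\gg\sqrt{\epsilon nk}$, and whether our guarantee can be obtained in $\tilde O(n(K/\epsilon)^{\omega-1})$ time.

### 1.6 Paper Outline and Notation

Section 2 constructs the Nyström residual, and Section 3 develops three sampling primitives. Section 4 gives the constant factor approximation, and Section 5 estimates $Q^TAQ$. Section 6 proves the main theorem. Section 7 proves the lower bound.

Eigenvalues $\lambda_l$ and singular values $\sigma_l$ are listed in decreasing order and padded with zeros. We write $\|M\|_{(k)}=\|M_k\|_F$. This is a unitarily invariant norm, and $|\langle M,Y\rangle|\le\|M\|_{(k)}\|Y\|_F$ when $\operatorname{rank}Y\le k$. The rows of a matrix $Q$ are $q_i^T$.

The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides powers of $\log n$. We count real arithmetic operations and charge $\tilde O(s^3)$ for an $s\times s$ eigendecomposition. Low-rank matrices are stored in factored form. All query bounds hold on every run, and each subroutine uses fresh randomness. In Sections 2–5, $K\le d\le n$ are fixed positive integers and $\Delta=\|A-A_d\|_F$.

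## 2 Flattening the Spectrum

We begin with a small extension of linear-size sparsification [BSS12].

**Lemma 1 (Sparsification with Capped Weights).** *Given $v_1,\dots,v_s\in\mathbb R^u$ with $s\ge u$, numbers $c_i\ge0$, and $\gamma\in(0,1/2]$, one can find in expected time $\tilde O(su^2/\gamma^2)$ weights $0\le w_i\le3s/u$, of which $O(u/\gamma^2)$ are nonzero, such that*

$$(1-\gamma)\sum v_iv_i^T\preceq\sum w_iv_iv_i^T\preceq(1+\gamma)\sum v_iv_i^T,\qquad \sum w_ic_i\le(1+\gamma)\sum c_i.$$

*Proof.* Without the cap on $w_i$ and the last inequality, this is Theorem 1.2 of [LS15], applied after whitening. Its running time is $\tilde O(qsu^{\omega-1+3/q}/\gamma^2)$ for any integer $q\ge10$, and we take $q=20$. The output can be checked, so we repeat until it is correct.

Now split the indices into $u$ buckets of size at most $2s/u$. Apply that theorem to the vectors $(v_i,e_{\mathrm{bucket}(i)},\sqrt{c_i})\in\mathbb R^{2u+1}$. The new diagonal entries give the two extra properties. ∎

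For PSD $\Sigma$, define

$$\tau(\Sigma)=\sum_{l>d}\lambda_l(\Sigma)=\min_\Pi\operatorname{tr}((I-\Pi)\Sigma),$$

where $\Pi$ ranges over orthogonal projections of rank at most $d$. The second expression shows that $\tau$ is superadditive.

**Lemma 2 (Halving a Group).** *There is an integer constant $c_1$ with the following property. Let $\gamma\in(0,1/2]$ and $c_1d/\gamma^6\le s\le n$. Given the Gram matrix of $b_1,\dots,b_s\in\mathbb R^n$, one can find in expected time $\tilde O(s^3)$ weights $w_i\ge0$, at most $s/2$ of them nonzero, such that $\Sigma=\sum b_ib_i^T$ and $\Sigma'=\sum w_ib_ib_i^T$ satisfy*

$$\Sigma\preceq(1+C\gamma)\Sigma'+C\gamma\,\frac{\tau(\Sigma)}d\,I \tag{3}$$

*and, for every orthogonal projection $\Pi$ of rank at most $d$,*

$$\operatorname{tr}((I-\Pi)\Sigma')\le(1+C\gamma)\operatorname{tr}((I-\Pi)\Sigma). \tag{4}$$

*Proof.* Let $u=\lfloor c\gamma^2s\rfloor$, with $c$ small enough that Lemma 1 keeps at most $s/2$ vectors. For large $c_1$ we have $u\ge2d/\gamma^4$. Write $b_i=x_i+y_i$, where $x_i$ is the projection of $b_i$ onto the span $\mathcal U$ of the top $u$ eigenvectors of $\Sigma$. Apply Lemma 1 to the $x_i$ with $c_i=\|y_i\|^2$. All of this can be computed from the Gram matrix.

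Let $\Sigma_x,\Sigma_y$ be the sums of outer products of the $x_i$ and of the $y_i$, and let $\Sigma_x',\Sigma_y'$ be the weighted sums. Put $\tau=\tau(\Sigma)$. Then $\Sigma=\Sigma_x+\Sigma_y$, and

$$\|\Sigma_y\|_2\le\frac{\tau}{u-d}\le\frac{\gamma^4\tau}d,\qquad \|\Sigma_y'\|_2\le\frac{3s}u\|\Sigma_y\|_2\le\frac{C\gamma^2\tau}d.$$

Since $x_i=b_i-y_i$, we have $(1-\gamma)\Sigma_x\preceq\Sigma_x'\preceq(1+\gamma)\Sigma'+(1+1/\gamma)\Sigma_y'$. This gives (3).

For (4), let $P$ project onto the orthogonal complement of $\mathcal U$ inside $\mathcal U+\operatorname{range}\Pi$. Its rank is at most $d$, and

$$\begin{aligned}\|(I-\Pi)b_i\|^2&=\|(I-\Pi)(x_i+Py_i)\|^2+\|(I-P)y_i\|^2\\&\le(1+\gamma)\|(I-\Pi)x_i\|^2+(1+1/\gamma)\|Py_i\|^2+\|y_i\|^2.\end{aligned}$$

Summing with weights $w_i$ gives

$$\operatorname{tr}((I-\Pi)\Sigma')\le(1+\gamma)^2\operatorname{tr}((I-\Pi)\Sigma_x)+C\gamma\tau+(1+\gamma)\operatorname{tr}\Sigma_y.$$

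To conclude, use $\operatorname{tr}\Sigma_y\le\operatorname{tr}((I-\Pi)\Sigma_y)+\gamma^4\tau$ and $\tau\le\operatorname{tr}((I-\Pi)\Sigma)$. ∎

**Lemma 3 (Nyström Residual).** *With $O(nd)$ queries and expected time $\tilde O(nd^2)$, one can compute a PSD matrix $\hat A$ of rank $O(d)$ and a number $\rho\le C\tau(A)/d$ such that $R=A-\hat A$ satisfies $0\preceq R\preceq\rho I$ and $\operatorname{tr}R\le d\rho$. The output is always correct.*

*Proof.* Start with the $n$ columns of $A^{1/2}$, whose inner products are the entries of $A$. Let $s_*=64c_1d$. In round $\ell=0,1,\dots$ we hold $m_\ell$ rescaled columns, whose outer products sum to $\Sigma_\ell$. Stop if $m_\ell\le s_*$. Otherwise set

$$s_\ell=\min\{m_\ell,\lceil2^{\ell/4}s_*\rceil\},\qquad\gamma_\ell=(c_1d/s_\ell)^{1/6}\le1/2.$$

Partition the vectors into groups with sizes in $[s_\ell,2s_\ell)$. Apply Lemma 2 to each group, and rescale the surviving vectors by $\sqrt{w_i}$.

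Since $m_{\ell+1}\le m_\ell/2$, we make $O(\sum m_\ell s_\ell)=O(nd)$ queries and spend $\tilde O(\sum m_\ell s_\ell^2)=\tilde O(nd^2)$ time. Also

$$\sum\gamma_\ell\le\sum2^{-\ell/24}+\sum(s_*/m_\ell)^{1/6}=O(1),$$

because the last sum decays geometrically when read backwards from the final round.

Summing (4) over the groups gives $\tau(\Sigma_{\ell+1})\le(1+C\gamma_\ell)\tau(\Sigma_\ell)$. Hence $\tau(\Sigma_\ell)\le C\tau(A)$ for all $\ell$. Summing (3) gives $\Sigma_\ell\preceq(1+C\gamma_\ell)\Sigma_{\ell+1}+\alpha_\ell I$. The number $\alpha_\ell$ is known from the groups' Gram matrices, and superadditivity gives $\alpha_\ell\le C\gamma_\ell\tau(\Sigma_\ell)/d$. Unrolling yields

$$A\preceq C\Sigma_{\rm last}+\rho_0I\quad\text{for a known }\rho_0\le C\tau(A)/d.$$

Let $S$ index the surviving columns, and let $P$ project onto their span. Put $\hat A=A^{1/2}PA^{1/2}=A_{:,S}A_{S,S}^+A_{S,:}$. Then $0\preceq R\preceq A$ and $\|R\|_2=\|(I-P)A(I-P)\|_2\le\rho_0$. It follows that $\operatorname{tr}R\le d\rho_0+\tau(A)$. Take $\rho=\max\{\rho_0,\operatorname{tr}R/d\}$. ∎

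If $\rho=0$, we know $A$ exactly. Otherwise we rescale $A$ so that $\rho=n/d$, and keep this scaling through Section 6. Since $\tau(A)\le\sqrt n\,\Delta$ and $R\preceq A$,

$$\rho=n/d,\qquad n\le C\Delta^2,\qquad\|R-R_d\|_F\le\Delta. \tag{5}$$

An entry of $R$ costs one query and $O(d)$ time.

**Definition 4 (Flat Matrix).** A PSD matrix, of any size, is *flat* if its spectral norm is at most $\rho$ and its trace is at most $n$.

Suppose $R$ and $L$ are flat, and put $E=R-L$ and $a_i=R_{ii}+L_{ii}$. Cauchy–Schwarz and the bounds $R^2\preceq\rho R$, $L^2\preceq\rho L$ give

$$\sum_ia_i\le2n,\qquad E_{ij}^2\le a_ia_j,\qquad\|Ee_i\|^2\le2\rho a_i. \tag{6}$$

## 3 Column and Row Sampling

We use Talagrand's inequality in the following form.

**Lemma 5 (Corollary of [Bou02]).** *Let $\xi,\xi_1,\dots,\xi_s$ be i.i.d. with finitely many values. Let $\mathcal F$ be a class of functions with $|f|\le b$ and $\mathbb Ef(\xi)^2\le\sigma^2$, and put $Z=\sup_{f\in\mathcal F}|\frac1s\sum_af(\xi_a)-\mathbb Ef(\xi)|$. With probability at least $1-e^{-t}$,*

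$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{t/s}+bt/s\big).$$

In our first primitive, the rank and the confidence parameter enter additively.

**Lemma 6 (Residual Column Sampling).** *Let $R,L$ be flat $m\times m$ matrices, with $L$ known and of rank at most $d$, and let $E=R-L$. For integers $h\ge m$ and $s\ge1$, one can select and read at most $s$ columns of $E$ with $O(hs)$ queries and $\tilde O(hsd)$ time so that the following holds. Let $P$ project onto their span. For any fixed $U\in\mathbb R^{m\times r}$ with orthonormal columns and any $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|(I-P)EU\|_F^2\le C\,\frac{r+t}s\left(\|E\|_F^2+\frac{n^2}h\right).$$

*Proof.* Assume $E\ne0$. A *trial* draws $i,j$ independently with probabilities proportional to $a_i,a_j$, and accepts with probability $E_{ij}^2/(a_ia_j)$. This is the sampler of [BEMT26], applied with the bound (6). A trial accepts with probability $\pi\ge\|E\|_F^2/(4n^2)$. Given acceptance, $j$ has law $\|Ee_j\|^2/\|E\|_F^2$.

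A *round* runs $h$ trials and returns the first accepted $j$, if there is one. We run $s$ rounds. Since $1-(1-\pi)^h\ge h\pi/(1+h\pi)$, a round returns $j$ with probability

$$p_j\ge\|Ee_j\|^2/\Psi^2,\qquad\text{where }\Psi^2=\|E\|_F^2+4n^2/h.$$

Let $\xi=Ee_je_j^TU/p_j$ if the round returns $j$, and $\xi=0$ if it returns nothing. Then $\mathbb E\xi=EU$ and $\mathbb E\|\xi\|_F^2\le r\Psi^2$. For $\|Y\|_F=1$ we also have

$$\mathbb E\langle\xi,Y\rangle^2\le\Psi^2\sum_j\|YU^Te_j\|^2=\Psi^2.$$

Put $b=\Psi\sqrt{s/t}$, and apply Lemma 5 to the functions $f_Y(\xi)=\min\{|\langle\xi,Y\rangle|,b\}$ with $\|Y\|_F=1$. Symmetrization and the contraction principle give $\mathbb EZ\le4\Psi\sqrt{r/s}$. So $Z\le C\Psi\sqrt{(r+t)/s}$ with probability at least $1-e^{-t}$.

Suppose $\alpha=\|(I-P)EU\|_F>0$, and take $Y=(I-P)EU/\alpha$. Then $f_Y$ vanishes on every sample. Since $\min\{|x|,b\}\ge x-x^2/b$, its mean on a fresh sample is at least $\alpha-\Psi^2/b$. Hence $\alpha\le Z+\Psi\sqrt{t/s}$. ∎

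Next we project a matrix onto a known subspace. At constant confidence, a linear number of sampled rows suffices [CP19]. To obtain an exponential tail, we let each column choose its own rows.

**Lemma 7 (Regression).** *Let $Q\in\mathbb R^{m\times r}$ have orthonormal columns, and let $s\ge\max\{r,d\}$. Suppose every column of $Y\in\mathbb R^{m\times m'}$ has squared norm at most $\rho$. With $O(m's)$ queries to $Y$ and expected time $\tilde O((m+m')s^2)$, one can compute $X$ such that, for each $t>0$, with probability at least $1-e^{-t}$,*

$$\|Y-QX\|_F^2\le70\,\|(I-QQ^T)Y\|_F^2+4\rho t.$$

*Proof.* The case $r=0$ is trivial, and if $m\le s$ we read all of $Y$. Otherwise we first build, without queries, a pool of $\tilde O(m/s)$ nonnegative diagonal matrices $W$. Each will have $O(s)$ nonzero entries and satisfy $Q^TWQ\succeq I$, and their average will be at most $40I$.

Let $p_i=\frac12(\|q_i\|^2/r+1/m)$ and $g=\lceil Cs\ln(2m)\rceil$. Draw $\lceil m/s\rceil$ lists of $g$ independent indices from $p$. A list $i_1,\dots,i_g$ defines $W'=\sum_a\mu_ae_{i_a}e_{i_a}^T$, where $\mu_a=1/(gp_{i_a})$. By the matrix and scalar Chernoff bounds, with probability at least $1/2$ every list has $Q^TW'Q\succeq I/2$ and the average of the $W'$ is at most $2I$. Repeat until both conditions hold.

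Treat each list as follows. Let $\beta=3g/s$, and start with $c_a=1$. For $J=\lceil\beta\ln g\rceil$ steps, apply Lemma 1 with $\gamma=1/2$ to the vectors $\sqrt{\mu_a}\,q_{i_a}$, padded to dimension $s$. Add $W=4\sum_aw_a\mu_ae_{i_a}e_{i_a}^T$ to the pool, and multiply each $c_a$ by $1+w_a/\beta$.

Each step multiplies $\sum c_a$ by at most $1+3/(2\beta)$. Since $1+x\ge e^{x/2}$ on $[0,1]$, every $a$ satisfies

$$\frac1{2\beta}\sum_{\rm steps}w_a\le\ln g+\frac{3J}{2\beta}.$$

So $w_a$ averages at most $5$, and the pool has the stated properties. Each member costs $\tilde O(s^3)$ time, including the computation of $(Q^TWQ)^{-1}Q^TW$.

For each column $y_j$, independently choose a uniform $W$ from the pool. Let $x_j$ be $(Q^TWQ)^{-1}Q^TWy_j$, projected onto the ball of radius $\sqrt\rho$. This ball contains $Q^Ty_j$. Put $z_j=\|x_j-Q^Ty_j\|^2$ and $y_j^\perp=(I-QQ^T)y_j$. Then $z_j\le4\rho$, and $Q^TWQ\succeq I$ gives $z_j\le\|W^{1/2}y_j^\perp\|^2$. Thus $\mathbb Ez_j\le40\|y_j^\perp\|^2$.

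By convexity, $\mathbb Ee^{z_j/(4\rho)}\le\exp((e-1)\mathbb Ez_j/(4\rho))$. Independence and Markov's inequality give $\sum z_j\le69\sum\|y_j^\perp\|^2+4\rho t$ with probability at least $1-e^{-t}$. Finally, $\|Y-QX\|_F^2=\sum\|y_j^\perp\|^2+\sum z_j$. ∎

The last primitive removes a quarter of the rows and controls every direction at once.

**Lemma 8 (Thinning).** *Let $R$ be an $m\times m$ PSD matrix with diagonal entries at most $1$, and let $t$ be an integer with $d\le t\le m$. With $O(mt)$ queries and expected time $\tilde O(mt^2)$, one can find $H\subseteq[m]$ with $|H|\le3m/4$ such that, with probability at least $1-30e^{-t}$,*

$$\|RZ\|_F\le\sqrt2\,\|R_{H,:}Z\|_F+6\sqrt m\qquad\text{for all $Z$ with }\|Z\|_2\le1. \tag{7}$$

*Proof.* Let $b_i$ be the columns of $R^{1/2}$, and let $v_i=b_ib_i^T$. Then $\langle v_i,v_j\rangle=R_{ij}^2$ and $\|v_i\|_F\le1$. Split $[m]$ into at most $2m/t$ groups of size at most $t$. Reading a group's diagonal block gives coordinates for its $v_i$ in their span.

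In each group, independently, draw a standard Gaussian $z$ in that span, and let $\varphi$ be its density. Process the indices $i$ of the group in turn. Choose a uniform sign $\sigma$. With probability $\min\{1,\varphi(z+\sigma v_i)/\varphi(z)\}$, move to $z+\sigma v_i$ and set $x_i=\sigma$. Otherwise stay and set $x_i=0$.

This is a Metropolis step, so $z$ remains standard Gaussian. Writing $\Phi$ for the normal distribution function,

$$\Pr[x_i=-1]=\tfrac12\int\min\{\varphi(z),\varphi(z-v_i)\}\,dz=\Phi(-\|v_i\|_F/2)\ge0.3.$$

Let $H=\{i:x_i\ne-1\}$. By Markov's inequality, $|H|\le3m/4$ with probability at least $1/15$.

Let $D=\sum x_iv_i$. Then $D=G_1-G_0$, where $G_0$ and $G_1$ are the sums of the groups' initial and final states. Each is a centered Gaussian whose covariance is the sum of the projections onto the groups' spans. This covariance has trace at most $m$ and norm at most $2m/t$. By Gaussian concentration, each $G_a$ has norm at most $3\sqrt m$ with probability at least $1-e^{-t}$. So $\|D\|_F\le6\sqrt m$ except with probability $2e^{-t}$.

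We rerun the walks until $|H|\le3m/4$. This needs no new queries and multiplies the failure probability by at most $15$.

Now $R+D=\sum(1+x_i)v_i\preceq2\sum_{i\in H}v_i$. Take the inner product with the PSD matrix $R^{1/2}ZZ^TR^{1/2}$, whose Frobenius norm is $\|Z^TRZ\|_F\le\|RZ\|_F$. This gives

$$\|RZ\|_F^2\le2\|R_{H,:}Z\|_F^2+\|D\|_F\|RZ\|_F,$$

which implies (7). ∎

## 4 A Constant Factor Approximation

To *round* a square matrix $M$, symmetrize it, keep its $d$ largest eigenvalues, and clip them to $[0,\rho]$. By the Hoffman–Wielandt inequality, the result $L$ is a nearest flat matrix of rank at most $d$. If $R$ is flat, then $R_d$ is one such matrix, so

$$\|R-L\|_F\le\|R-M\|_F+\|M-R_d\|_F\le2\|R-M\|_F+\|R-R_d\|_F. \tag{8}$$

**Lemma 9 (Constant Factor Approximation).** *Let $R$ be the residual of Lemma 3. With $O(nd)$ queries and expected time $\tilde O(nd^2)$, one can compute a flat $L$ of rank at most $d$ such that $\|R-L\|_F\le C\Delta$ with probability at least $1-e^{-d}$.*

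*Proof.* We first bound the diagonal. Replace index $i$ by $n_i=\max\{1,\lceil R_{ii}\rceil\}$ copies. Let $J$ be the isometry that sends $e_i$ to $n_i^{-1/2}$ times the indicator vector of its copies. Then $R^{(0)}=JRJ^T$ has size at most $2n$, diagonal at most $1$, and the same nonzero eigenvalues as $R$. An approximation $L^{(0)}$ of $R^{(0)}$ gives the approximation $J^TL^{(0)}J$ of $R$, with no larger error.

The recursion works on principal submatrices $T$ of $R^{(0)}$. Each is flat, has columns of squared norm at most $\rho$, and satisfies $\|T-T_d\|_F\le\Delta$ by interlacing. At depth $\ell$, set

$$h_\ell=\lceil2n(3/4)^\ell\rceil,\qquad t_\ell=d+\ell+5,\qquad\Delta_\ell=2^\ell(\Delta+\sqrt n).$$

The matrix $T$ at depth $\ell$ has size at most $h_\ell$. If its size is at most $t_\ell$, read it and return $T_d$. Otherwise proceed as follows, with $c_2$ a large integer constant.

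1. Thin $T$ by Lemma 8 with $t=t_\ell$, obtaining $H$. Recurse on $T_{H,H}$, and let $V$ be an orthonormal basis for the range of the result.
2. Regress $T_{H,:}$ on $V$ by Lemma 7, obtaining $X$. Let $V'$ be an orthonormal basis for the row span of $X$.
3. Regress $T$ on $V'$ and round the fitted matrix, obtaining $L'$.
4. Sample columns of $T-L'$ by Lemma 6, with $h=h_\ell$ and $s=c_2t_\ell$. Let $Q$ be an orthonormal basis for these columns together with the range of $L'$.
5. Regress $T$ on $Q$, round the fitted matrix, and return it.

Depth $\ell$ uses $O(h_\ell t_\ell)$ queries and $\tilde O(h_\ell t_\ell^2)$ time. These sum to the stated bounds. We apply every probability bound at depth $\ell$ with $t=t_\ell$, so the total failure probability is at most $\sum_\ell34e^{-t_\ell}\le e^{-d}$.

Assume that no step fails. We show by induction from the deepest level that the error at depth $\ell$ is at most $27\Delta_\ell$. The base case is immediate. Note that $h_\ell$ and $n^2/h_\ell$ are $O(\Delta_\ell^2)$, and that $\rho t_\ell\le6\Delta_\ell^2$.

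By induction, $\|T_{H,H}(I-VV^T)\|_F\le54\Delta_\ell$. Applying (7) with $Z=I_{:,H}(I-VV^T)$ and transposing gives $\|(I-VV^T)T_{H,:}\|_F\le C\Delta_\ell$. Step 2 therefore yields

$$\|T_{H,:}(I-V'V'^T)\|_F\le\|T_{H,:}-VX\|_F\le C\Delta_\ell.$$

Applying (7) with $Z=I-V'V'^T$ gives $\|(I-V'V'^T)T\|_F\le C\Delta_\ell$. By Lemma 7 and (8), $\|T-L'\|_F\le C\Delta_\ell$. None of these constants depends on $c_2$.

Let $U$ hold the top $d$ eigenvectors of $T$. For large $c_2$, Lemma 6 gives

$$\|(I-QQ^T)TU\|_F^2=\|(I-QQ^T)(T-L')U\|_F^2\le C\Delta_\ell^2/c_2\le\Delta_\ell^2.$$

Hence $\|(I-QQ^T)T\|_F^2\le2\Delta_\ell^2$. The regression in Step 5 has squared error at most $(140+24)\Delta_\ell^2\le(13\Delta_\ell)^2$. By (8), the returned matrix has error at most $27\Delta_\ell$. Finally, $\Delta_0\le C\Delta$ by (5). ∎

## 5 Entry Sampling

We now estimate $A$ on a given subspace, using $L$ to reduce the variance. We need a standard bound on matrix moment generating functions.

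**Lemma 10 (Corollary of [Tro12]).** *Let $N$ be a sum of independent, centered, symmetric matrices, each of spectral norm at most $b$, and let $V=\mathbb EN^2$. Then $\mathbb E\operatorname{tr}e^{\theta N}\le\operatorname{tr}e^{\theta^2V}$ for $|\theta|\le1/b$.*

**Lemma 11 (Estimating a Compression).** *Let $L$ be a successful output of Lemma 9. Let $Q\in\mathbb R^{n\times r}$ have orthonormal columns, with $1\le r=O(d)$, and put $\kappa=\ln(e+d^2/(nK))$. With $O(nd\kappa)$ queries and $\tilde O(nd^2)$ time, one can compute a PSD matrix $\hat X$ such that, with probability at least $1-e^{-K}$,*

$$\|\hat X-Q^TAQ\|_{(K)}\le C\,\frac{\sqrt{Kr}}d\,\Delta.$$

*Proof.* Let $E=R-L$, and choose a distribution with $p_i\ge\max\{a_i/(4n),\|q_i\|^2/(2r)\}$. For independent $i,j\sim p$, let

$$\zeta=\frac{E_{ij}}{p_ip_j}q_iq_j^T,\qquad\xi=\frac{\zeta+\zeta^T}2.$$

Add $Q^TLQ$ to the average of $s=\lceil nd\kappa\rceil$ independent copies of $\xi$. The result is $G+N$, where $G=Q^TRQ$ and $N$ is centered noise. Clip its eigenvalues to $[0,\rho]$ to obtain $\hat G$, and output $\hat X=Q^T\hat AQ+\hat G$. Collecting the samples in a sparse matrix before multiplying by $Q$ gives the time bound.

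*Moments.* By (6), $\xi$ has nuclear norm at most $8nr$. Also $\mathbb E\|\xi\|_F^2\le4r^2\|E\|_F^2$, and

$$\mathbb E\zeta\zeta^T\preceq2r\sum_i\frac{\|Ee_i\|^2}{p_i}q_iq_i^T\preceq16r\rho n\,I.$$

The matrices $\zeta$ and $\zeta^T$ have the same law, and $\xi^2\preceq(\zeta\zeta^T+\zeta^T\zeta)/2$. For symmetric $Y$ we have $\langle\xi,Y\rangle^2\le\operatorname{tr}(Y\zeta\zeta^TY)$, because $\zeta$ has rank at most one. Therefore

$$\mathbb E\xi^2\preceq16r\rho n\,I,\qquad\mathbb E\langle\xi,Y\rangle^2\le16r\rho n\,\|Y\|_F^2.$$

Set $\nu=\sqrt r\max\{\sqrt n,\|E\|_F\}/d$ and $\eta=\sqrt K\nu$. By (5), it suffices to prove an error bound of $C\eta$. Note that $r\rho n/s\le\nu^2/\kappa$.

*Expectation.* The matrix $V=\mathbb EN^2$ satisfies $\|V\|_2\le16\nu^2/\kappa$ and $\operatorname{tr}V\le4\nu^2rd/(n\kappa)$. Since $r\le n$, each summand of $N$ has norm at most $16nr/s\le16\nu/\kappa$. Apply Lemma 10 at $\pm\theta$, with $\theta=\kappa/(16\nu)$:

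$$\mathbb E\operatorname{tr}(\cosh(\theta N)-I)\le\operatorname{tr}(e^{\theta^2V}-I)\le e^{\kappa}\,\frac{\kappa rd}n\le CKe^{3\kappa}.$$

The function $x\mapsto\cosh\sqrt x$ is convex, so

$$\operatorname{tr}(\cosh(\theta N)-I)\ge K\big(\cosh(\theta\|N\|_{(K)}/\sqrt K)-1\big).$$

Jensen's inequality now gives $\mathbb E\|N\|_{(K)}\le C\sqrt K\kappa/\theta\le C\eta$.

*Concentration.* Let $\mathcal Y$ be the set of symmetric $Y$ with rank at most $K$, $\|Y\|_F\le1$ and $\|Y\|_2\le\rho/\eta$. Apply Lemma 5 to the functions $\langle\cdot,Y\rangle$, with $t=K$, $\sigma^2=16r\rho n$ and $b=8nr\rho/\eta$. Here $\sigma\sqrt{K/s}\le4\eta$ and $bK/s\le8\eta$. So, with probability at least $1-e^{-K}$,

$$\langle N,Y\rangle\le C\eta\qquad\text{for all }Y\in\mathcal Y.$$

Put $\mu_l=\min\{\sigma_l(N),\rho\}$ and $\alpha^2=\sum_{l\le K}\mu_l^2$. Suppose $\alpha\ge\eta$. Let $u_l$ be the eigenvector of $N$ belonging to $\sigma_l(N)$, and take $Y=\alpha^{-1}\sum_{l\le K}\pm\mu_lu_lu_l^T$ with the signs of the eigenvalues. Then $Y\in\mathcal Y$ and $\langle N,Y\rangle\ge\alpha$. Hence $\alpha\le C\eta$ on the event above.

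*Clipping.* Let $D=G+N-\hat G$. Since $0\preceq G\preceq\rho I$, for every $x>0$ the matrix $D$ has no more eigenvalues above $x$ than $N$ has. The same holds below $-x$. Thus $\sigma_l(D)\le\sigma_l(N)$ for all $l$.

As $\hat G-G=N-D$, Weyl's inequality gives $\sigma_{2l-1}(\hat G-G)\le2\sigma_l(N)$. Moreover $\|\hat G-G\|_2\le\rho$. Together these give $\|\hat G-G\|_{(K)}^2\le8\alpha^2\le C\eta^2$. ∎

## 6 Full Algorithm

It remains to control the effect of truncating a noisy estimate. Part (b) of the next lemma has a first-order error term, and part (c) is what makes that term small.

**Lemma 12 (Projection and Truncation).** *Let $X,\hat X$ be PSD with $\|\hat X-X\|_{(k)}\le\eta$.*

*(a) For every orthogonal projection $P$,*
$$\|X-PX_kP\|_F^2\le\|X-X_k\|_F^2+2\|(I-P)X_k\|_F^2.$$

*(b) $\|X-\hat X_k\|_F^2\le\|X-X_k\|_F^2+8\eta\,(\eta+\|X-X_k\|_{(k)})$.*

*(c) Let $\Pi$ project onto the eigenvectors of $\hat X$ with eigenvalue at least $\theta=\lambda_{k+1}(\hat X)/2$, and let $r$ be its rank. Then*
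$$\|(I-\Pi)X_k\|_F^2\le18\eta^2,\qquad\|X-X_k\|_{(k)}\le4\sqrt{k/r}\,\|X-X_k\|_F+3\eta.$$

*Proof.* Write $N=\hat X-X$.

(a) Split $X-PX_kP$ into $X-X_k$ and $X_k-PX_kP$. Their inner product is $-\langle X-X_k,PX_kP\rangle\le0$. Also $\|X_k-PX_kP\|_F^2=\|(I-P)X_k\|_F^2+\|PX_k(I-P)\|_F^2\le2\|(I-P)X_k\|_F^2$.

(b) Let $D=\hat X_k-X_k$, which has rank at most $2k$, and let $g=\|X-\hat X_k\|_F^2-\|X-X_k\|_F^2$. The optimality of $\hat X_k$ for $\hat X$ gives $g\le2\langle N,D\rangle\le2\sqrt2\,\eta\|D\|_F$. On the other hand,

$$g=\|D\|_F^2-2\langle X-X_k,D\rangle\ge\|D\|_F^2-2\sqrt2\,\|X-X_k\|_{(k)}\|D\|_F.$$

So $\|D\|_F\le2\sqrt2(\eta+\|X-X_k\|_{(k)})$. Substitute this into the first bound.

(c) Let $\lambda_l$ and $\hat\lambda_l$ be the eigenvalues of $X$ and $\hat X$, and let $u_l$ be the eigenvectors of $X$. By Mirsky's inequality, any $k$ of the numbers $(\hat\lambda_l-\lambda_l)^2$ sum to at most $\eta^2$.

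The first claim is trivial if $\theta=0$, so let $\theta>0$ and $l\le k$. If $\lambda_l\ge3\theta/2$, then $\lambda_lI-\hat X\succeq(\lambda_l/3)I$ on the range of $I-\Pi$. Since $(\hat X-\lambda_lI)u_l=Nu_l$, this gives $\lambda_l\|(I-\Pi)u_l\|\le3\|Nu_l\|$. If $\lambda_l<3\theta/2$, then $\hat\lambda_l\ge2\theta$ gives $\lambda_l\le3(\hat\lambda_l-\lambda_l)$. Each case contributes at most $9\eta^2$ to $\sum_{l\le k}\lambda_l^2\|(I-\Pi)u_l\|^2$.

The second claim is trivial if $r\le2k$. Otherwise $\{k+1,\dots,r\}$ contains at least $r/(3k)$ disjoint sets of $k$ indices. On one of them, $\sum\lambda_l^2\le(3k/r)\|X-X_k\|_F^2$. Every $\hat\lambda_l$ on that set is at least $\theta$, so

$$\sqrt k\,\theta\le\sqrt{3k/r}\,\|X-X_k\|_F+\eta.$$

Finally, $\hat\lambda_l\le2\theta$ for $l>k$, which gives $\|X-X_k\|_{(k)}\le2\sqrt k\,\theta+\eta$. ∎

**Algorithm 1 (PSD Low-Rank Approximation).** Set $K=k+\lceil\ln(4/\delta)\rceil$ and $d=\lceil c_0K/\epsilon\rceil$, for a large constant $c_0\ge1$. If $d\ge n$, read $A$ and return $A_k$.

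1. Compute $\hat A$ and $\rho$ by Lemma 3. If $\rho=0$, return $\hat A_k$. Otherwise rescale as in (5).
2. Compute $L$ by Lemma 9.
3. Sample columns of $R-L$ by Lemma 6, with $h=n$ and $s=d$. Let $Q$ be an orthonormal basis for the span of these columns, the ranges of $\hat A$ and $L$, and $e_1$ (so that $Q$ is nonempty).
4. Estimate $X=Q^TAQ$ by Lemma 11, obtaining $\hat X$. Let $Q'=QV$, where $V$ holds the eigenvectors of $\hat X$ with eigenvalue at least $\lambda_{k+1}(\hat X)/2$.
5. Estimate $X'=Q'^TAQ'$ by Lemma 11, obtaining $\hat X'$. Return $B=Q'\hat X'_kQ'^T$ in factored form, undoing the rescaling.

**Theorem 13 (Main Result).** *Let $A\in\mathbb R^{n\times n}$ be PSD, $k\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $K=k+\lceil\ln(4/\delta)\rceil$. Algorithm 1 reads $O\big(\frac{nK}\epsilon\log(2+\frac K{\epsilon^2n})\big)$ entries of $A$ and runs in expected time $\tilde O(nK^2/\epsilon^2)$. It outputs $M\in\mathbb R^{n\times k}$ such that, with probability at least $1-\delta$,*

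$$\|A-MM^T\|_F\le\|A-A_k\|_F+\epsilon\|A-A_{\lceil K/\epsilon\rceil}\|_F\le(1+\epsilon)\|A-A_k\|_F.$$

*Proof.* The two early returns are exact and within the resource bounds. Otherwise $Q$ has $O(d)$ columns, and the resource bounds follow from Lemmas 3, 6, 9 and 11. The output $B$ is PSD of rank at most $k$, so it factors as $MM^T$.

Apply Lemma 6 with $t=K$ and with $U$ holding the top $k$ eigenvectors of $A$. Steps 2–5 then fail with total probability at most $e^{-d}+3e^{-K}\le\delta$. Assume they succeed. Write $\Gamma=\|A-A_k\|_F\ge\Delta$ and $\eta=\sqrt{K/d}\,\Delta$. We use the identity

$$\|A-QYQ^T\|_F^2=\|A\|_F^2-\|X\|_F^2+\|X-Y\|_F^2, \tag{9}$$

which holds for every $Y$, and its analogue for $Q'$ and $X'$.

Since $A=\hat A+L+(R-L)$, Lemma 6 and (5) give

$$\|(I-QQ^T)A_k\|_F=\|(I-QQ^T)(R-L)U\|_F\le C\eta.$$

By Lemma 12(a) and (9),

$$\|A-QX_kQ^T\|_F^2\le\Gamma^2+C\eta^2.$$

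In Step 4 we have $\|\hat X-X\|_{(k)}\le C\eta$. Let $\Pi=VV^T$. The matrix $Q\Pi X_k\Pi Q^T$ has the form $Q'YQ'^T$ with $\operatorname{rank}Y\le k$. So parts (a) and (c) of Lemma 12, together with (9), give

$$\|A-Q'X'_kQ'^T\|_F^2\le\Gamma^2+C\eta^2.$$

Let $r$ be the number of columns of $Q'$. By eigenvalue interlacing and Lemma 12(c),

$$\|X'-X'_k\|_{(k)}\le\|X-X_k\|_{(k)}\le4\sqrt{k/r}\,\Gamma+C\eta.$$

In Step 5 the estimation error is at most $\eta'=C\sqrt{Kr}\,\Delta/d\le C\eta$. By Lemma 12(b) and (9),

$$\|A-B\|_F^2\le\Gamma^2+C\eta^2+32\,\eta'\sqrt{k/r}\,\Gamma.$$

The dimension $r$ cancels in the last term. Therefore $\|A-B\|_F^2\le\Gamma^2+C(K/d)\Gamma\Delta$, with $C$ independent of $c_0$. For large $c_0$, this is at most $(\Gamma+\epsilon\Delta)^2$. Finally, $\Delta\le\|A-A_{\lceil K/\epsilon\rceil}\|_F$. ∎

## 7 Query Lower Bound

We use the planted-block instance of [MW17], with random signs added. The new step is a lower bound on the exponentially small probability that an algorithm misses every block.

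**Theorem 14 (Lower Bound).** *Let $\epsilon\le1/20$, $1\le k\le\epsilon n$ and $\delta\le1/4$. Suppose an adaptive randomized algorithm makes at most $q$ queries and, for every PSD $A\in\mathbb R^{n\times n}$, outputs a matrix of rank at most $k$ satisfying (1) with probability at least $1-\delta$. Then*

$$q=\Omega\!\left(\frac n\epsilon\min\Big\{\log\frac1\delta,\ \sqrt{\epsilon nk}\Big\}\right).$$

*Proof.* Let $b=\lceil\sqrt{3\epsilon n/k}\rceil+2$. Then $b\le5\sqrt{\epsilon n/k}$ and $kb\le n/4$. If $q>n^2/(128b)$, then $q\ge\frac n{640\epsilon}\sqrt{\epsilon nk}$ and we are done. So assume $q\le n^2/(128b)$.

Choose uniformly random disjoint sets $S_1,\dots,S_k\subseteq[n]$ of size $b$. Let $z_l$ have independent random signs on $S_l$ and zeros elsewhere. Let $A$ be $\sum_lz_lz_l^T$ plus the identity on the remaining indices. Then $A$ is PSD with unit diagonal, $\|A_k\|_F^2=kb^2$, and $\|A-A_k\|_F^2\le n$.

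Fix the algorithm's random bits and run it on the identity matrix. Let $B$ be its output, and let $G$ be the graph of off-diagonal pairs it queries. If every $S_l$ is an independent set of $G$, then the algorithm also outputs $B$ on $A$.

*Missing the blocks causes failure.* Fix such sets, and let $P$ project onto the column span of $B$. Averaged over the signs, $A^2$ is diagonal with entries at most $b$. So $\mathbb E\|PA\|_F^2\le kb$. With probability at least $1/2$ we thus have $\|PA\|_F^2\le2kb$, and then

$$\|A-B\|_F^2\ge\|A\|_F^2-2kb=\|A-A_k\|_F^2+kb(b-2)>\|A-A_k\|_F^2+3\epsilon n.$$

This violates (1).

*The probability of missing the blocks.* Call a vertex *heavy* if its degree in $G$ exceeds $n/(8b)$. There are at most $16qb/n\le n/8$ heavy vertices. Draw the $kb$ elements of the sets one at a time, without replacement. Call an unused vertex *forbidden* if it is heavy or is adjacent to an earlier element of the set being filled.

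Until a forbidden vertex is drawn, at most $n/4$ vertices are forbidden and at least $3n/4$ are unused. So at least $n/2$ vertices are allowed, and the forbidden fraction $f_i$ of the unused vertices at step $i$ is at most $1/3$.

Let $\mathbb E^*$ denote expectation for the process that always draws a uniform allowed vertex. Comparing the probabilities of each sequence under the two processes gives

$$\Pr[\text{no forbidden vertex is drawn}]=\mathbb E^*\prod_i(1-f_i)\ge\exp\Big(-2\sum_i\mathbb E^*f_i\Big).$$

Under $\mathbb E^*$, each drawn vertex has expected degree at most $4q/n$. Hence

$$\mathbb E^*f_i\le\frac4{3n}\left(\frac{16qb}n+\frac{4qb}n\right)\le\frac{27qb}{n^2}.$$

So all the sets are independent in $G$ with probability at least $\exp(-54qkb^2/n^2)\ge\exp(-1350\,q\epsilon/n)$.

Averaging over the random bits gives $\delta\ge\frac12\exp(-1350\,q\epsilon/n)$. That is, $q\ge\frac n{1350\epsilon}\ln\frac1{2\delta}$. ∎

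Theorem 13 of [MW17] shows that achieving (1) with probability $2/3$ requires $\Omega(nk/\epsilon)$ queries when $k/\epsilon=o(n)$. Combining it with our two theorems determines the query complexity.

**Corollary 15 (Tight Query Complexity).** *Suppose that $\epsilon\le1/20$, $\delta\le1/4$, $k=o(\epsilon n)$, $k+\log(1/\delta)\le\epsilon^2n$ and $\log(1/\delta)\le\sqrt{\epsilon nk}$. The number of entries needed to achieve (1) on PSD matrices with probability $1-\delta$ is*

$$\Theta\!\left(\frac{n\,(k+\log(1/\delta))}\epsilon\right).$$
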